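# How Many Edges of an Ising Model Can an Adversary Falsify?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lindgren, Shah, Shen, Dimakis and Klivans showed that corrupting a fraction of the samples exponentially small in the width rules out exact structure learning of Ising models. Their examples put two edges in doubt. We determine how far this lower bound can be pushed.

Consider models on $n$ spins with width at most $\lambda$ and absolute edge weights at least $\alpha$, where $\alpha\le1\le\lambda$ and external fields are allowed. For every corruption rate $\eta<1/2$, we find the number of edges an adversary can falsify, up to a factor polynomial in $\lambda$. This number does not grow with $n$, and for fixed $\eta$ it is $e^{4\lambda}/\alpha^2$.

The matching estimator is inefficient. We also give an algorithm that, for fixed $\alpha,\lambda,\eta$, uses $O(\log n)$ samples and $O(n^4\log n)$ time and errs on $O(1)$ edges. The hidden constants are polynomial in $e^\lambda/(\alpha(1-2\eta))$. When $\eta\ge\tanh\alpha$, statistical query algorithms of constant tolerance need $\Omega(n^4)$ queries for such a guarantee.

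## 1 Introduction

An Ising model describes binary variables that interact along the edges of a graph. With clean data, the graph can be recovered from logarithmically many samples. Lindgren et al. [2018] asked what happens when an adversary replaces an $\eta$-fraction of them. They showed that Sparsitron [Klivans and Meka, 2017] tolerates $\eta=\alpha^2e^{-O(\lambda)}$, and that no algorithm tolerates $\eta>\alpha e^{-2(\lambda-\alpha)}$.

In both of their lower bounds, the confusable graphs differ in two edges. This leaves open how much damage is done above the threshold. One corrupted sample can lie about every spin, so a constant $\eta$ might conceivably hide most of a large graph.

We construct models in which many edges are falsified at once (Theorem 2), and prove that no construction does much better (Theorem 4). For $\alpha\le e^{-2\lambda}$ and large $n$, the number of unavoidable mistakes is as follows, up to factors polynomial in $\lambda$.

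| Corruption rate | Falsified edges |
|---|---|
| $\alpha e^{-4\lambda}\le\eta\le\alpha e^{-2\lambda}$ | $\eta e^{4\lambda}/\alpha$ |
| $\alpha e^{-2\lambda}\le\eta\le\sqrt\alpha\,e^{-3\lambda}$ | $\eta^2e^{6\lambda}/\alpha^2$ |
| $\sqrt\alpha\,e^{-3\lambda}\le\eta\le\sqrt\alpha\,e^{-\lambda}$ | $\eta e^{3\lambda}/\alpha^{3/2}$ |
| $\sqrt\alpha\,e^{-\lambda}\le\eta\le1/4$ | $\eta^2e^{4\lambda}/\alpha^2$ |
| $1/4\le\eta<1/2$ | $e^{4\lambda}\alpha^{-2}\ln\frac1{1-2\eta}$ |

We then show that a polynomial-time algorithm also keeps the number of mistakes independent of $n$, at every temperature and every $\eta<1/2$ (Theorem 5). Its bound on the mistakes is a larger polynomial than the optimal one. Its running time is quartic in $n$, whereas Sparsitron's is quadratic. Theorem 3 shows that statistical query algorithms cannot avoid this exponent.

### 1.1 Related Work

**Ising Models.** Efficient structure learning from clean samples is due to Bresler [2015], Vuffray et al. [2016] and Klivans and Meka [2017]. Scarlett and Cevher [2016] study approximate recovery from clean samples.

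Santhanam and Wainwright [2012] bound the Bhattacharyya divergence of two zero-field models in terms of the matching number of their difference graph. That number can be smaller than the number of differing edges by a factor of order $\lambda/\alpha$. Our Lemma 7 counts all the edges, and it also treats total variation, which behaves differently.

Dagan et al. [2021] show that one sample suffices to estimate an interaction matrix lying in a known low-dimensional space. Our algorithm uses this idea, but it has to discover the space.

**Robust Estimation.** The closest earlier guarantee is that of Diakonikolas et al. [2021]. They obtain dimension-free Frobenius error, and hence a bounded number of wrong edges. They require Dobrushin's high-temperature condition, a sufficiently small $\eta$, and polynomially many samples in $n$. Prasad et al. [2020] bound the error of each row of the interaction matrix, including some bounds beyond high temperature. Such bounds permit mistakes at every vertex.

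We borrow filtering from Diakonikolas et al. [2016], and the use of a separate parameter for each data point from Charikar et al. [2017]. Theorem 3 combines moment matching [Diakonikolas et al., 2017] with a Fourier calculation for random matchings like that of Gavinsky et al. [2007].

## 2 Problem Setup

An Ising model with edge set $E$ is a distribution on $\{-1,1\}^n$ of the form
$$\mathcal D(x)\propto\exp\Big(\sum_{\{i,j\}\in E}A_{ij}x_ix_j+\sum_i\theta_ix_i\Big).$$
Throughout, $0<\alpha\le1\le\lambda$ and $0<\eta<1/2$ are known to the learner. We use the assumptions of Lindgren et al.

**A1:** $|A_{ij}|\ge\alpha$ on every edge.

**A2:** The width $\max_i\big(|\theta_i|+\sum_j|A_{ij}|\big)$ is at most $\lambda$.

Each neighborhood $\partial i$ then has at most $d=\lambda/\alpha$ vertices. Given the other spins, each value of a spin has probability at least $q=1/(1+e^{2\lambda})$. The number of *mistakes* of an estimate $\hat E$ is $|\hat E\,\triangle\,E|$.

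**Definition** ($\eta$-contamination). The samples are i.i.d. from $(1-\eta)\mathcal D+\eta\mathcal Q$, for an arbitrary distribution $\mathcal Q$.

**Definition** ($\eta$-corruption). An adversary inspects $N$ i.i.d. draws from $\mathcal D$ and changes at most $\eta N$ of them.

Our lower bounds use only contamination, and our upper bounds allow corruption.

Put $\bar\eta=\ln\frac1{1-2\eta}$, which is of order $\eta$ for $\eta\le1/4$. The cost of falsifying $k$ edges is governed by
$$s=s(k)=\frac{\alpha ke^{-4\lambda}}{\sqrt B},\qquad B=1+\min\{k,1/\alpha\}\,e^{-2\lambda}+ke^{-4\lambda}.$$
Let $\kappa=\alpha^2ke^{-4\lambda}$. Then $s=\kappa/\sqrt{\alpha^2B}$ and $\kappa\le\alpha^2B\le2+\kappa$. Considering $\kappa\le2$ and $\kappa>2$ separately gives
$$s^2\le\kappa\le2(s+s^2).\tag{1}$$

We write $\mathrm{BC}(\mathcal D,\mathcal D')=\sum_x\sqrt{\mathcal D(x)\mathcal D'(x)}$, and recall that $1-d_{\rm TV}\le\mathrm{BC}\le1-d_{\rm TV}^2/2$. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ involve only positive absolute constants.

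## 3 Inachievability Results

We begin with the standard two-point argument.

**Lemma 1.** *If $-\ln(1-d_{\rm TV}(\mathcal D,\mathcal D'))\le\bar\eta/2$, then some distribution is an $\eta$-contamination of both $\mathcal D$ and $\mathcal D'$.*

*Proof.* We have $1-d_{\rm TV}\ge\sqrt{1-2\eta}\ge\frac{1-2\eta}{1-\eta}$. The measure $(1-\eta)\max\{\mathcal D,\mathcal D'\}$ therefore has mass $(1-\eta)(1+d_{\rm TV})\le1$. Any distribution that dominates it will do. □

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $k\ge1$, $n\ge4k$ and $\bar\eta\ge C\big(s(k)+s(k)^2\big)$, then two models satisfying A1 and A2 differ in at least $k$ edges and have a common $\eta$-contamination. With any number of samples, every algorithm makes at least $k/2$ mistakes on one of them with probability at least $1/2$.*

*Proof.* Let $b=\min\{k,\lfloor1/\alpha\rfloor\}$. Let $H$ consist of $\lceil k/b\rceil\le2k/b$ disjoint stars with $b$ leaves each. Under $\mathcal D$ the spins are independent, each with field $\theta=\lambda-1$. Put $y_i=x_i-\tanh\theta$ and
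$$\mathcal D'(x)\propto\mathcal D(x)\exp\Big(\alpha\sum_{\{i,j\}\in H}y_iy_j\Big).$$
The graph of $\mathcal D'$ is $H$. The couplings at a vertex sum to at most $1$, and its field $\theta-\alpha\deg(i)\tanh\theta$ lies in $[0,\theta]$. Both models thus satisfy A1 and A2.

Under $\mathcal D$ we have $\mathbb E|y_i|=\mathbb Ey_i^2=\nu$, where $\nu=1-\tanh^2\theta\lesssim e^{-2\lambda}$. Let $f$ be the contribution of one star to the exponent. Then $|f|\le4$, $\mathbb Ef=0$, and
$$\mathbb E|f|\le\alpha\nu\min\{b\nu,\sqrt{b\nu}\},\qquad\mathbb Ef^2=\alpha^2b\nu^2.$$
The likelihood ratio on this star is $e^f/\mathbb Ee^f$. Since $f$ is bounded, the two laws of the star have total variation distance $\lesssim\mathbb E|f|$ and divergence $\mathrm{KL}\le\chi^2\lesssim\mathbb Ef^2$.

Summing over the stars gives $\mathrm{KL}(\mathcal D'\|\mathcal D)\lesssim\kappa$. Subadditivity of total variation and Pinsker's inequality give
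$$d_{\rm TV}(\mathcal D,\mathcal D')\lesssim\min\Big\{\alpha ke^{-4\lambda},\ \frac{\alpha ke^{-3\lambda}}{\sqrt b},\ \alpha\sqrt k\,e^{-2\lambda}\Big\}\lesssim s.$$

If $d_{\rm TV}\le1/2$, then $-\ln(1-d_{\rm TV})\lesssim s$. Otherwise $s\gtrsim1$. In that case the Bretagnolle–Huber inequality $1-d_{\rm TV}\ge e^{-\mathrm{KL}}/2$ and (1) give $-\ln(1-d_{\rm TV})\lesssim s+s^2$.

Lemma 1 now applies. Every graph is at distance at least $k/2$ from either $H$ or the empty graph, which gives the last claim. □

The next bound concerns computation. A *statistical query* of tolerance $\rho$ [Kearns, 1998] is a function $f:\{-1,1\}^n\to[-1,1]$. It is answered by any number within $\rho$ of its mean under the contaminated distribution.

**Theorem 3.** *Let $\tanh\alpha\le\eta$ and $2\le m\le n/4$. Consider an algorithm that makes at most $\rho^2n^4/(512m^2)$ statistical queries of tolerance $\rho$. There are a zero-field model on a matching of $m$ edges with weights $\pm\alpha$, an $\eta$-contamination of it, and valid answers, for which the algorithm makes more than $m/2$ mistakes with probability at least $1/2$.*

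At constant tolerance, $O(n^2)$ queries therefore leave $\Omega(n)$ mistakes, and $O(1)$ mistakes require $\Omega(n^4)$ queries.

*Proof.* Choose the matching $M$ and the signs $\sigma_e$ of its weights uniformly at random. Put $z_e=\sigma_ex_ix_j$ for $e=\{i,j\}$, and $t=\tanh\alpha$. Relative to the uniform distribution, the model has density $\prod_e(1+tz_e)$. Contaminate it with the density $\prod_e(1-t'z_e)$, where $t'=t(1-\eta)/\eta\le1$. The linear terms cancel, so the mixture has density
$$1+\sum_{F\subseteq M,\ |F|\ge2}c_{|F|}\prod_{e\in F}z_e,\qquad|c_r|\le1.$$

Fix a query $f$. Let $\Delta_f$ be its mean under the mixture minus its uniform mean. Averaging over the signs and then over $M$,
$$\mathbb E\Delta_f^2\le\sum_{r=2}^m a_r\sum_{|I|=2r}\hat f(I)^2,\qquad a_r=\binom mr\Big/\binom n{2r}.$$
For $r<m$ we have $a_{r+1}/a_r=\frac{2(m-r)(2r+1)}{(n-2r)(n-2r-1)}\le1$. Parseval's identity therefore gives $\mathbb E\Delta_f^2\le a_2\le128m^2/n^4$.

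Let the oracle return the uniform mean whenever that answer is valid. Consider the run in which every answer is the uniform mean. Its queries and its output $\hat E$ do not depend on the model. By Markov's inequality and a union bound, it is the actual run with probability at least $3/4$.

Making at most $m/2$ mistakes requires $|\hat E|\le3m/2$ and $|\hat E\cap M|\ge m/2$. By Markov's inequality, this has probability at most $3m/\binom n2\le1/4$. Averaging over the model completes the proof. □

## 4 Achievable Results

The condition in Theorem 2 is optimal up to a factor $O(\lambda^2)$.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. If $k\ge1$ and $\bar\eta\le c\big(s(k)+s(k)^2\big)/\lambda^2$, then some estimator makes fewer than $k$ mistakes with probability $1-\delta$, on every model satisfying A1 and A2. It uses $O_{k,\alpha,\lambda,\eta}(\log(n/\delta))$ $\eta$-corrupted samples.*

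Since $s(ak)\ge\sqrt a\,s(k)$ for $a\ge1$, the critical values of $k$ in Theorems 2 and 4 differ by a factor $O(\lambda^4)$. Solving $s+s^2=\bar\eta$ gives the table in the introduction.

The estimator of Theorem 4 searches over all models. The next result avoids that search. Write $\mathrm{poly}$ for a quantity bounded by a fixed power of $e^\lambda/(\alpha(1-2\eta))$.

**Theorem 5.** *For every $\eta<1/2$, there is an algorithm that takes $N=\mathrm{poly}\cdot\log(n/\delta)$ $\eta$-corrupted samples from any model satisfying A1 and A2. With probability $1-\delta$, it stops after $\mathrm{poly}\cdot n^4N$ real-number operations and makes at most $\mathrm{poly}$ mistakes.*

The powers in Theorem 5 are large, and we do not know whether the count in Theorem 4 can be attained in comparable time. The restriction $\eta<1/2$ is necessary, since an equal mixture of two models is a contamination of both.

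The algorithm looks for a bounded set of vertices whose regression residuals are correlated. On that set, each sample fits a model of its own, and the samples then vote. The outcome either repairs many rows of the current estimate or exposes many corrupted samples. Theorems 4 and 5 are proved in Sections 5 and 6.

### 4.1 Independent Noise in an Ising Model

Theorem 4 rests on a representation that is valid at every temperature. Its proof adapts the Dobrushin–Shearer induction for partition functions at negative activity (see Scott and Sokal [2005]).

**Lemma 6.** *Let $\mathcal D$ have width at most $\lambda$, and let $p=e^{-2\lambda}/(10\lambda)$. There is a distribution $\mathcal D_0$ such that the following procedure samples from $\mathcal D$: draw from $\mathcal D_0$, then independently replace each spin by a uniform sign with probability $p$.*

*Proof.* Let $F_i$ flip spin $i$. The noise operator $\prod_i\big((1-\frac p2)I+\frac p2F_i\big)$ preserves total mass. Its inverse is a positive multiple of $\prod_i(I-zF_i)$, where $z=p/(2-p)\le e^{-2\lambda}/(15\lambda)$. It suffices to show that this product maps $\mathcal D$ to a positive function.

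Fix $x$, and put $J_{jl}=4A_{jl}x_jx_l$. For $V\subseteq[n]$ define
$$Z_V(u)=\sum_{I\subseteq V}(-z)^{|I|}\exp\Big(\sum_{j\in I}u_j+\sum_{\{j,l\}\subseteq I}J_{jl}\Big).$$
The value we must bound is $\mathcal D(x)Z_{[n]}(u^0)$, where $u^0_j=-2x_j(\theta_j+\sum_lA_{jl}x_l)$.

Call $u$ *admissible for $V$* if $u_j+\sum_{l\in V}\max\{J_{jl},0\}\le2\lambda$ for all $j\in V$. For $u^0$ and $V=[n]$, the left side equals $-2x_j\theta_j+2\sum_l|A_{jl}|$. So $u^0$ is admissible.

We prove by induction on $|V|$ that every admissible $u$ satisfies
$$Z_V(u)>0\qquad\text{and}\qquad|\partial_{u_i}\ln Z_V(u)|\le\frac1{4\lambda}\quad(i\in V).$$
The empty set is trivial. Fix $i\in V$, let $V'=V\setminus\{i\}$, and let $J_i$ be row $i$ of $J$. Then
$$Z_V(u)=(1-a)Z_{V'}(u),\qquad a=ze^{u_i}\frac{Z_{V'}(u+J_i)}{Z_{V'}(u)}.$$
The segment from $u$ to $u+J_i$ is admissible for $V'$, and $\|J_i\|_1\le4\lambda$. By the induction hypothesis, the ratio lies in $(0,e]$. As $u_i\le2\lambda$, we get $0<a\le1/(5\lambda)$. Hence $Z_V(u)>0$ and $|\partial_{u_i}\ln Z_V(u)|=a/(1-a)\le1/(4\lambda)$. □

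## Appendix

Both proofs use the following consequence of Hoeffding's inequality, which we call the *counting bound*. Let $\mathcal F$ be a family of events that does not depend on the data, and let $N\ge\epsilon^{-2}\ln(2|\mathcal F|/\delta)$. With probability $1-\delta$, the frequency of every event of $\mathcal F$ among the original draws is within $\epsilon$ of its probability.

## 5 Proof of Theorem 4

**Lemma 7.** *Let $\mathcal D,\mathcal D'$ have width at most $\lambda$. Suppose their couplings differ by at least $\alpha$ on every edge of a graph $H$ with $k$ edges and maximum degree at most $2d$. Then $-\ln\mathrm{BC}(\mathcal D,\mathcal D')\gtrsim s^2/\lambda^2$. If $s\le1$, then also $d_{\rm TV}(\mathcal D,\mathcal D')\gtrsim s/\lambda^2$.*

*Proof.* Let $f=\ln(\mathcal D'/\mathcal D)$. Sample from any model of width at most $\lambda$ as in Lemma 6. Let $R$ be the set of replaced spins, and let $X$ count the edges of $H$ inside $R$. Given $R$ and the initial draw, $f$ is a polynomial of degree at most two in uniform signs. Its conditional variance is at least $\alpha^2X$.

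For the first claim, let $\psi(t)=\ln\sum_x\mathcal D(x)^{1-t}\mathcal D'(x)^t$. For $t\in[0,1]$, $\psi''(t)$ is the variance of $f$ under a model of width at most $\lambda$. Thus $\psi''\ge\alpha^2\mathbb EX=\alpha^2kp^2$. Since $\psi(0)=\psi(1)=0$, inequality (1) gives
$$-\ln\mathrm{BC}=-\psi(1/2)\ge\alpha^2kp^2/8\gtrsim s^2/\lambda^2.$$

For the second claim, a quadratic polynomial $g$ in uniform signs satisfies $\mathbb Eg^4\le81(\mathbb Eg^2)^2$, by Bonami's lemma [O'Donnell, 2014]. The Paley–Zygmund inequality then gives $|g|\ge\|g\|_2/2$ with probability at least $1/144$. Consequently,
$$2d_{\rm TV}=\mathbb E_{\mathcal D}|e^f-1|\gtrsim\mathbb E_{\mathcal D}\min\{1,|f|\}\gtrsim\mathbb E\min\{1,\alpha\sqrt X\}.$$

For each edge $e$ of $H$,
$$\mathbb E[X\mid e\subseteq R]\le1+2\min\{k,2d\}p+kp^2\le B.$$
So $X\le2B$ with conditional probability at least $1/2$, and
$$\mathbb E\min\{1,\alpha\sqrt X\}=\sum_{e\in H}p^2\,\mathbb E\Big[\min\Big\{\frac1X,\frac\alpha{\sqrt X}\Big\}\,\Big|\,e\subseteq R\Big]\ge\frac{kp^2}2\min\Big\{\frac1{2B},\frac\alpha{\sqrt{2B}}\Big\}.$$
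If $s\le1$, then $\alpha^2B\le2+\kappa\le6$ by (1). The right side is then $\gtrsim\alpha kp^2/\sqrt B\gtrsim s/\lambda^2$. □

*Proof of Theorem 4.* Suppose two models satisfying A1 and A2 differ in at least $k$ edges. Let $H$ consist of $k$ of these edges, and let $W$ be the set of their endpoints. Let $W'$ be the set of vertices outside $W$ that are adjacent to $W$ in either graph. Then $|W\cup W'|\le t:=\lceil2k(1+2d)\rceil$.

Given $x_{W'}$, the two laws of $x_W$ are Ising models to which Lemma 7 applies. We pass from these to the marginals on $W\cup W'$. The affinity BC of the marginals is at most the largest conditional affinity. Their total variation distance $\Delta$ is at least half the smallest conditional distance, by the triangle inequality.

Treating $s\le1$ and $s>1$ separately, we get $-\ln(1-\Delta)\gtrsim(s+s^2)/\lambda^2$. For $c$ small enough, it follows that $-\ln(1-\Delta)\ge2\bar\eta$, that is,
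$$\Delta\ge2\eta+2\eta(1-2\eta).$$

Let $\epsilon=\eta(1-2\eta)/2$. Let $\mathcal F$ consist of the events that depend on at most $t$ spins, so $|\mathcal F|\le n^t2^{2^t}$. The estimator returns the graph of any model satisfying A1 and A2 whose probabilities on $\mathcal F$ are within $\eta+\epsilon$ of the observed frequencies.

By the counting bound, the true model qualifies with probability $1-\delta$. Two qualifying models agree on $\mathcal F$ to within $2\eta+2\epsilon$, which is below the bound on $\Delta$. They therefore differ in fewer than $k$ edges. □

## 6 Proof of Theorem 5

Put $x_0=1$. A *row* $w_i$ has coordinates $j\in\{0,\dots,n\}\setminus\{i\}$. The true row $w_i^*$ has $w^*_{i0}=\theta_i$ and $w^*_{ij}=A_{ij}$. Define the residual
$$r_i(w,x)=x_i-\tanh(w_i\cdot x).$$
At $w=w^*$, it has mean zero given the other spins.

For a sufficiently small absolute constant $c_1$, set
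$$\mu=\frac{q\alpha^2e^{-4\lambda}}4,\qquad\tau=\frac{\mu^2}{288\lambda^2},\qquad\varepsilon=\frac\tau{64},\qquad\zeta=\frac\varepsilon{6d},$$
$$\xi=c_1\varepsilon(1-2\eta)\zeta^2e^{-6\lambda},\qquad\gamma=\frac{\xi^2}{4\lambda^2},\qquad T=\lceil\gamma^{-2}\rceil,\qquad K=T^4.$$
These numbers and their reciprocals are all poly. If $n<K$, we output the empty graph.

For a set $U$ of $K$ vertices and rows $v=(v_i)_{i\in U}$, let
$$G_v(w,x)=\frac1K\sum_{i\in U}r_i(w,x)\,(v_i\cdot x).$$
Call $v$ a *pattern* if each $v_i$ is a signed coordinate vector. Call a function $r_ix_j$ with $j\ne i$ a *probe* at $i$. Probes are bounded by $2$ in absolute value. We use the following fact twice, for nonnegative weighted sums $\hat{\mathbb E}$ over data points.

**(P)** If the rows of $u$ have $\ell_1$ norm at most $M$, then some pattern $v$ and some probe $\phi$ at a vertex of $U$ satisfy $\hat{\mathbb E}[\phi\,G_v]\ge\hat{\mathbb E}[G_u^2]/M^2$.

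Indeed, $u/M$ is a convex combination of patterns, so some pattern has $\hat{\mathbb E}G_v^2\ge\hat{\mathbb E}G_u^2/M^2$. This $G_v$ is an average of signed probes, and the sign can be absorbed into $v$.

Call a row *tame* if it has at most $d$ nonzero entries outside coordinate $0$, its entries are multiples of $\zeta$, and its $\ell_1$ norm is at most $2\lambda$. There are $n^{\rm poly}$ tame rows.

We apply the counting bound three times, each time with $n^{\rm poly}$ events, accuracy $1/\mathrm{poly}$ and failure probability $\delta/3$. We also use the fact that a directed graph of out-degree at most $D$ has a proper coloring with at most $2D+1$ colors.

### 6.1 Estimating Most Rows of a Given Set

**Lemma 8.** *With probability $1-\delta/3$, the following holds for all sets $U$ of $K$ vertices. In time $\mathrm{poly}\cdot n^2N$ we can compute tame rows $(\hat w_i)_{i\in U}$ such that $\|\hat w_i-w_i^*\|_1\le\varepsilon$ for all but $\varepsilon K$ of them.*

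*Proof.* Let $\hat{\mathbb E}$ be the average over all $N$ observed points. Define
$$\ell_i(w,x)=\ln(1+e^{-2x_iw_i\cdot x}),\qquad L(w,x)=\frac1K\sum_{i\in U}\ell_i(w,x).$$
The loss $L$ is convex in $w$, and its derivative in direction $v$ is $-G_v$.

> **Algorithm 1.** Give each observed point $x$ its own rows $w^x=0$. For $t=1,\dots,T$:
>
> 1. Evaluate the residuals of each point $x$ at $w^x$. Find a probe $\phi$ at a vertex of $U$ and a pattern $v^t$ that maximize $\hat{\mathbb E}[\phi\,G_{v^t}]$.
> 2. Replace each $w^x$ by whichever of $w^x$, $w^x\pm\gamma v^t$ and $(1\pm\gamma)w^x$ minimizes $L(\cdot,x)$.

There are $Kn$ probes, and for each one the best pattern is found row by row. This gives the running time.

*Step 1: the points are fitted well.* Let $e(x)=\max\{0,L(w^x,x)-L(w^*,x)\}$. It never increases. By convexity, $e(x)\le|G_{w^*}(w^x,x)|+|G_{w^x}(w^x,x)|$.

Suppose $\hat{\mathbb E}e\ge2\xi$ at the start of a round. Then either $\hat{\mathbb E}|G_{w^x}|\ge\xi\ge2\gamma$, or $\hat{\mathbb E}|G_{w^*}|\ge\xi$. In the second case, (P) gives $\hat{\mathbb E}|G_{v^t}|\ge\xi^2/(2\lambda^2)=2\gamma$.

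The second derivative of $L$ along a pattern is at most $1$. Along a rescaling it is at most $2$, because $h^2\operatorname{sech}^2(ah)\le2$ for $a\ge1/2$. In either case, $\hat{\mathbb E}L$ falls by at least $2\gamma^2-\gamma^2=\gamma^2$. It starts at $\ln2$ and stays nonnegative. So at the end,
$$\hat{\mathbb E}e<2\xi.\tag{2}$$

*Step 2: a good fit to one clean point is accurate.* Fix $U$ and $v^1,\dots,v^T$. Each $w^x$ belongs to a list of at most $5^T$ candidates, determined by the patterns. In all of them, row $i$ is supported on one set $\Gamma_i$ of size at most $T$. Call $j\ge1$ a *hub* if it lies in more than $T^2$ of the sets $\Gamma_i$. There are at most $T^3$ hubs.

For a candidate $w$, define two fractions of the vertices $i\in U$:

- $a(w,x)$ is the fraction with $|(w_i-w_i^*)\cdot x|\ge\zeta$.
- $b(w)$ is the fraction with $|w_{ij}-A_{ij}|\ge\zeta$ for some non-hub $j=j(i)\ge1$.

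We claim that with probability at least $1-\xi$ over $x\sim\mathcal D$, every candidate satisfies
$$c\,\zeta^2e^{-4\lambda}a(w,x)\le\tfrac12\big(L(w,x)-L(w^*,x)\big)+\xi,\tag{3}$$
$$\tfrac q2\,b(w)\le a(w,x)+\xi.\tag{4}$$

For (3), let $\beta_i(x)$ be the affinity BC between single spins with fields $w_i\cdot x$ and $w_i^*\cdot x$. If these fields differ by at least $\zeta$, the two spins have total variation distance at least $\frac\zeta2\operatorname{sech}^2(\lambda+1)$. In that case $-\ln\beta_i\ge c\,\zeta^2e^{-4\lambda}$.

Let $Z_i=-\ln\beta_i-\frac12\big(\ell_i(w,x)-\ell_i(w^*,x)\big)$. Then $\mathbb E[e^{Z_i}\mid x_{-i}]=1$. Color $U$ with at most $5T^2$ colors, so that $i\notin\Gamma_{i'}\cup\partial i'$ for distinct $i,i'$ of the same color. Within a color class $I$, only $Z_i$ depends on $x_i$. Hence $\mathbb E\exp(\sum_IZ_i)=1$.

By Markov's inequality, $\sum_IZ_i\le\xi T^2/5$ except with probability $e^{-\xi T^2/5}$. Summing over the classes and dividing by $K$ gives (3).

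For (4), color the vertices counted by $b(w)$, so that $j(i)\notin\Gamma_{i'}\cup\partial i'$ for distinct $i,i'$ of the same color. Each $i$ excludes at most $T^2+d$ vertices $i'$, so $5T^2$ colors again suffice.

Let $\chi_i$ indicate that $|(w_i-w_i^*)\cdot x|\ge\zeta$. Given all other spins, at least one value of $x_{j(i)}$ makes $\chi_i=1$. The other indicators in the class do not depend on that spin. Hence, for each class $I$,
$$\mathbb E\exp\Big(-\sum_I\chi_i\Big)\le(1-q/2)^{|I|}\le e^{-q|I|/2}.$$
So $\sum_I\chi_i\ge q|I|/2-\xi T^2/5$ except with probability $e^{-\xi T^2/5}$. Summing over the classes gives (4).

The total failure probability is at most $10T^2\,5^Te^{-\xi T^2/5}$. This is at most $\xi$, since $T\ge\xi^{-4}$ and $c_1$ is small. The claim follows.

There are $n^{\rm poly}$ choices of $(U,v^1,\dots,v^T)$. By the counting bound, for every such choice at most $2\xi N$ original draws violate (3) or (4) for some candidate. In particular, this holds for the patterns the algorithm chooses.

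*Step 3: voting.* Call a pair $(i,x)$ *accurate* if $i$ is counted in neither $a(w^x,x)$ nor $b(w^x)$. By (2)–(4), the number of inaccurate pairs with $x$ uncorrupted is at most
$$Ce^{6\lambda}\zeta^{-2}\xi KN\le\varepsilon(1-2\eta)KN/4.$$
At least $N/2+(1-2\eta)N/2$ points are uncorrupted. So for all but $\varepsilon K/2$ vertices, a strict majority of all points are accurate. At most $dT^3\le\varepsilon K/2$ vertices are adjacent to a hub. Call the remaining vertices *good*.

Compute the rows as follows.

1. For $j\ge1$, let $\hat w_{ij}$ be the median of $w^x_{ij}$ over $x$. Reset it to zero if $j$ is a hub or $|\hat w_{ij}|\le\alpha/2$.
2. Let $\hat w_{i0}$ be the median of $w_i^x\cdot x-\sum_{j\ge1}\hat w_{ij}x_j$.
3. Round all entries to multiples of $\zeta$, and replace any row that is not tame by zero.

For a good vertex, the first step finds exactly $\partial i$, with each weight correct to within $\zeta$. The second finds $\theta_i$ to within $(d+1)\zeta$. After rounding, the $\ell_1$ error is at most $5d\zeta\le\varepsilon$, and the row is tame. □

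### 6.2 Repairing and Filtering

We maintain a set $S$ of observed points and a tame row $w_i$ for every vertex. Write $\hat{\mathbb E}_Sf=\frac1N\sum_{x\in S}f(x)$. A *witness* consists of a set $U$ of $K$ vertices, a pattern $v$ on $U$, and a probe $\phi$ at any vertex, such that $\hat{\mathbb E}_S[\phi\,G_v]\ge\tau$. Here all residuals are evaluated at $w$.

> **Algorithm 2.** Start with $w=0$ and with all points in $S$. While a witness $(U,v,\phi)$ exists:
>
> 1. Compute $\hat w$ on $U$ by Lemma 8, using all $N$ points.
> 2. Let $S'=\{x\in S:|G_v(\hat w,x)|>\tau/8\}$.
> 3. If $|S'|\ge\tau N/16$, *filter*: delete $S'$ from $S$. Otherwise *repair*: set $w_i=\hat w_i$ for all $i\in U$.
>
> Output the pairs $\{i,j\}$ with both $|w_{ij}|>\alpha/2$ and $|w_{ji}|>\alpha/2$.

Call a row *wrong* if its $\ell_1$ error exceeds $\varepsilon$. If a fraction $\omega$ of the rows of $w$ on $U$ are wrong, then for every pattern $v$ and every $x$,
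$$|G_v(w,x)-G_v(w^*,x)|\le\varepsilon+2\omega.\tag{5}$$
For $\hat w$, the right side is at most $3\varepsilon$.

**Filtering keeps many clean points.** In $G_v(w^*,x)$, summand $i$ has mean zero given $x_{-i}$, and each summand depends on at most $d+2$ spins. So $\mathbb EG_v(w^*,x)^2\le4(d+2)/K$. By Chebyshev's inequality and the counting bound, for every $(U,v)$ at most $\varepsilon N$ original draws have $|G_v(w^*,x)|>\tau/16$.

By (5), a filter step therefore deletes at most $\varepsilon N$ uncorrupted points. There are at most $16/\tau$ filter steps, which together delete at most $N/4$ such points. Thus $S$ always contains at least $N/4$ uncorrupted points.

**Repairs reduce the number of wrong rows.** A witness has $\hat{\mathbb E}_S|G_v(w,x)|\ge\tau/2$. At a repair,
$$\hat{\mathbb E}_S|G_v(\hat w,x)|\le\frac\tau8+2\cdot\frac\tau{16}=\frac\tau4.$$
By (5), $\tau/4\le4\varepsilon+2\omega$, so $\omega\ge6\varepsilon$ before the repair. Afterwards, the fraction of wrong rows on $U$ is at most $\varepsilon$. There are therefore at most $n$ repairs.

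**Without a witness, there are few mistakes.** Suppose the output has at least $28d^2K$ mistakes. They form a graph of maximum degree at most $2d$, which contains a matching of size at least $7dK$. Orient each of its pairs as $(i,j)$ so that $|w_{ij}-A_{ij}|\ge\alpha/2$.

For each pair, the set $\operatorname{supp}(w_i)\cup\partial i\cup\partial j$ meets at most $3d$ other pairs. By coloring, we can select $K$ pairs so that none meets the set of another. Let $U$ consist of their first vertices, and put
$$Y_i=r_i(w,x)\,(w_i^*-w_i)\cdot x.$$
Given the spins outside the selected pairs, the $Y_i$ are independent, and $|Y_i|\le6\lambda$. Writing $h=w_i\cdot x$ and $h^*=w_i^*\cdot x$,
$$\mathbb E[Y_i\mid x_{-i}]=(\tanh h^*-\tanh h)(h^*-h)\ge e^{-4\lambda}(h^*-h)^2.$$
One value of $x_j$ makes $|h^*-h|\ge\alpha/2$, and that value has conditional probability at least $q$. So each $Y_i$ has conditional mean at least $\mu$.

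The average of the $Y_i$ is $G_{w^*-w}(w,x)$. By Chebyshev's inequality, it is at most $\mu/2$ with probability at most $144\lambda^2/(\mu^2K)\le1/16$. Apply the counting bound over all $U$ and all tame rows on $U$. It shows that at most $N/8$ original draws have this property.

Hence at least $N/8$ points of $S$ have $G_{w^*-w}>\mu/2$, and $\hat{\mathbb E}_SG_{w^*-w}^2\ge\mu^2/32$. By (P) with $M=3\lambda$, a witness exists. This contradicts termination, so the output has fewer than $28d^2K=\mathrm{poly}$ mistakes.

**Running time.** Store $\hat{\mathbb E}_S[\phi\,r_ix_j]$ for every probe $\phi$ and all $j\ne i$. For each $(\phi,i)$, also store the largest absolute value over $j$. A witness exists exactly when, for some $\phi$, the $K$ largest of these maxima have average at least $\tau$.

Building the table costs $O(n^4N)$, and it is rebuilt only after a filter step. After a repair, updating and scanning it costs $O(Kn^3N)$. There are at most $16/\tau$ filter steps and $n$ repairs. Including the calls to Lemma 8, the total cost is $\mathrm{poly}\cdot n^4N$. □
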